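\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{condition}{Condition}
\newtheorem{mechanism}{Mechanism}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\fma}{\mathrm{fma}}

\title{Characterizing privacy leaks under finite-precision semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mechanism that is differentially private over the reals can lose its privacy on a machine, and against the standard attacks longer words do not help. We identify the cause of such leaks. A \emph{resonance} of a numerical program is a rational combination of its intermediate values that can be recomputed from its output. We prove that a nondegenerate program without resonances, run in ordinary fixed-point or floating-point arithmetic, approaches its correctly rounded exact semantics in total variation as the precision grows. With a wider notion of resonance, this holds even when the samplers make adversarial errors. When there are resonances and the samplers are correctly rounded, every attack is matched by one that reads a bounded number of bits of the output and of finitely many resonances. For additive noise computed with one rounding from adversarial samplers, the criterion is necessary and sufficient. As applications, we compute the exact limiting $\delta$ of the standard Laplacian implementation, and we show that fused multiply-add makes the Gaussian, Laplacian and planar Laplacian mechanisms asymptotically private with all output bits released.
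\end{abstract}

\section{Introduction}

Security proofs for numerical programs are normally carried out over the real numbers, while the programs run on machines that round every result. For accuracy this gap is benign, since it shrinks as words get longer. For confidentiality it need not shrink. Gazeau, Miller and Palamidessi \cite{GMP} and Mironov \cite{Mir} observed that the last digits of an output can reveal a secret that the exact output protects, and their attacks survive any increase of the precision.

Their target was differential privacy \cite{DMNS}, which is usually obtained by adding noise to the true answer $x$ of a query. The accepted remedies avoid native arithmetic or discard the last digits of its result. They leave the basic question open: \emph{which programs leak, and through what?} The size of the rounding errors cannot be the answer, as the following example shows.

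\begin{example}\label{ex:bm}
The Box--Muller method produces Gaussian noise as a product $Rc$, where $R=\sigma\sqrt{-2\ln u_1}$, $c=\cos(2\pi u_2)$, and $u_1,u_2$ are uniform. Let $r$ denote rounding to $p$-bit floating point. The statement $y=x+Rc$ can be compiled in two ways:
\[
y=r\big(x+r(Rc)\big)\qquad\text{or}\qquad y=r(x+Rc).
\]
The second uses the fused multiply-add instruction. Both have errors of order $2^{-p}$.

The first version is broken however large $p$ is \cite{Han}. For $x=1$ its output is always a multiple of $2^{-p}$, while for $x=0$ this fails with constant probability. We will prove that the second version is safe. Its distance in total variation from a correctly rounded exact Gaussian tends to zero, uniformly in $x$.
\end{example}

The first version stores a quantity, $Rc=y-x$, that the observer can recompute for each candidate secret and compare with the grid of machine numbers. The same comparison is available for any rational combination of stored quantities. We call such a combination a \emph{resonance} if the output determines it. In this paper we show that, for nondegenerate programs, resonances are the \emph{only} source of leaks that persist at high precision. Our programs may use arbitrary analytic operations, tests and loops, and may have outputs of any dimension. There are three main results.
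\begin{enumerate}
\item Without resonances, the implementation is asymptotically indistinguishable from the exact program followed by one rounding (Theorem~\ref{thm:main}). Proofs over the reals then transfer to the machine, for differential privacy and for quantitative information flow. The theorem covers samplers with adversarial errors, provided that resonances may include arbitrary analytic functions of each such sample.
\item With resonances and correctly rounded samplers, the information in the output is carried by a bounded number of bits of the output and of finitely many resonances (Theorem~\ref{thm:digest}). An attacker gains nothing by searching through the possible random inputs.
\item An additive mechanism with one rounding is safe for all samplers of bounded error exactly when no nonconstant function of its noise is a sum of functions of the individual samples (Theorem~\ref{thm:dichotomy}).
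\end{enumerate}

The conclusion of \cite{GMP} raises three questions: whether combining several random values fills the holes in the noise, for which $\delta$ the standard implementation is $(\epsilon,\delta)$-private, and whether average measures of leakage are affected. We answer them in the limit of high precision, in Theorems~\ref{thm:dichotomy} and~\ref{thm:standard} and, for programs without resonances, in Corollary~\ref{cor:transfer}.

The general theorems fix the program and let $p$ grow. They give no rate, so they concern attacks whose advantage stays bounded away from zero. For a final fused multiply-add we prove an exponential rate (Theorem~\ref{thm:fma}). We do not optimize its constants, and we do not claim a numerical guarantee for a particular word length.

\subsection{Related work}

Further attacks on noise generation appear in \cite{HB,Jin,Han}. Each of these exploits a resonance (Section~\ref{sec:res}). Leaks through timing, through very rare events \cite{Ilv}, or through an underestimated sensitivity \cite{Cas} are outside our scope.

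The existing defenses prescribe a special mechanism. They round the answer to a coarser grid \cite{GMP,Mir}, sample a discrete distribution \cite{BV,CKS,KP}, or refine intervals in arbitrary precision \cite{Han}. They give concrete guarantees, but they do not tell whether a given program in native arithmetic is safe. In particular, the bound of \cite{GMP} requires an output grid coarser than the numerical error. Holohan and Braghin \cite{HB} keep native arithmetic and combine several samples to make inversion expensive. Their implementation was broken in \cite{Han}. As far as we know, no general criterion has been given before, and no native floating-point sampler has been proved to support the release of all output bits.

Our proofs borrow from several areas. Fourier expansion of rounding errors is classical \cite{WK}. We take the word ``resonance'' from Joly, M\'etivier and Rauch \cite{JMR}, who study weak limits of products of three functions in the plane. Christ \cite{Chr} made their theorem quantitative. The case of Theorem~\ref{thm:main} with two samples, one output and no intermediate operation is essentially their result. To treat any number of samples and outputs we use Wigner measures \cite{LP}, with an averaging argument in the style of \cite{Ger}. The exceptional role of additive functions is familiar from the Elekes--R\'onyai theorem \cite{ER}, and the map $ab+c$ is used to extract randomness over finite fields in \cite{BIW}.

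\subsection{Plan of the paper}

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:exact} describes the exact semantics. Section~\ref{sec:impl} defines implementations and resonances and states the main theorems. Sections~\ref{sec:one} and~\ref{sec:two} apply them in one and two dimensions, and Section~\ref{sec:concl} concludes. The longer proofs are given in full in the appendices.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Machine numbers}

The precision is $p$, and $h=2^{-p}$. Unless stated otherwise, limits are taken as $p\to\infty$. The \emph{fixed-point} numbers are $h\Z$. The \emph{floating-point} numbers are $0$ and $\pm n2^j$, with integers $2^{p-1}\le n<2^p$ and $j\in\Z$. We ignore overflow and underflow. We write $r$ for rounding to nearest with ties to even, applied to each coordinate. The \emph{cell} of a machine vector $c$ is $r^{-1}(c)$. We put $\fma(a,b,c)=r(ab+c)$.

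We call $0$ and the numbers $\pm2^j$ \emph{breakpoints}. Near any other real number, and in either format, the machine numbers form a grid $2^jh\Z$ with $j$ independent of $p$.

\subsection{Distances and analytic functions}

We write $\TV$ for total variation distance and $\lambda$ for Lebesgue measure. The inequality $W_\infty(X,X')\le\eta$ means that $X$ and $X'$ can be coupled so that $|X-X'|\le\eta$ almost surely. We put $\ee(t)=\exp(2\pi it)$.

``Analytic'' means real analytic. On a connected open set, a nonzero analytic function vanishes only on a null set. A nonconstant analytic function $\psi$ therefore maps absolutely continuous measures to absolutely continuous measures. By the Riemann--Lebesgue lemma,
\begin{equation}\label{eq:RL}
\int a(u)\,\ee(\psi(u)/h)\,du\longrightarrow0\qquad\text{for every }a\in L^1 .
\end{equation}

\subsection{Definable sets}

A set is \emph{definable} if it can be obtained by Boolean operations, products and projections from semialgebraic sets and from graphs of analytic functions restricted to compact boxes inside their domains. A function is definable if its graph is. A \emph{definable family} is the family of sections $S_t=\{z:(t,z)\in S\}$ of one definable set. We need a single fact \cite{vdD1,vdD2}: the number of connected components of the members of a definable family is bounded.

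\section{Programs in the exact semantics}\label{sec:exact}

\subsection{Differential privacy}

\begin{definition}
A mechanism with output $Y_x$ on the secret $x$ is \emph{$(\epsilon,\delta)$-differentially private} if $P[Y_x\in S]\le e^\epsilon P[Y_{x'}\in S]+\delta$ for all adjacent $x,x'$ and all measurable $S$.
\end{definition}

For additive mechanisms, we take the secret to be the computed answer to the query. Two answers are adjacent if their distance is at most the sensitivity $\Delta$ of the computed query.

\subsection{Numerical programs}

A program has a vector $\alpha$ of real \emph{parameters}. These hold its constants and whatever is computed deterministically from the secret. There are four kinds of instructions.
\begin{itemize}
\item A \emph{draw} assigns to a new variable an independent sample. Its density is positive and locally bounded on an open subset of $\R$, and zero elsewhere.
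\item An \emph{operation} assigns to a new variable a value $g(w;\alpha)$, where $w$ lists earlier variables and $g$ is analytic on an open set.
\item A \emph{test} compares a variable with a parameter and branches.
\item A \emph{return} performs $m$ operations on earlier variables and outputs their results $Y_x\in\R^m$.
\end{itemize}
Loops are unrolled, so a program is a possibly infinite tree. We assume the following throughout.

\begin{condition}[nondegeneracy]\label{cond:reg}
For every secret, the exact run almost surely terminates without leaving the domain of an operation. No variable takes a given value with positive probability. The output has a density on $\R^m$.
\end{condition}

Fix a secret and a path $\pi$ from the root to a return. Let $u=(u_1,\dots,u_q)$ be the draws on $\pi$. Let $w(u)=(w_1,\dots,w_s)$ be the \emph{internal values}, that is, the draws and the results of the operations before the return. Let $F(u)$ be the output. We denote by $O_\pi$ the open set of all $u$ such that the densities are positive, the run follows $\pi$ with strict tests, no value is a breakpoint, and $DF(u)$ has rank $m$. The maps $w$ and $F$ are analytic on $O_\pi$. By Condition~\ref{cond:reg} and Sard's theorem, almost every run belongs to some $O_\pi$.

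\section{Leakage due to the implementation}\label{sec:impl}

\subsection{The implementation}

Each variable is assigned one of the two formats. At precision $p$, the parameters are replaced by arbitrary values $\hat\alpha=\alpha+O(h)$. Each operation is evaluated on the computed arguments and then rounded by $r$. Each draw is declared to be either an \emph{exact draw} or a \emph{library draw}.

\begin{condition}[samplers]\label{cond:draw}
A draw with ideal value $U$ returns a machine number $\hat U$, and the pairs $(U,\hat U)$ of different draws are independent. For an exact draw, $\hat U=r(U)$. For a library draw we only require
\[
\lim_{K\to\infty}\ \limsup_{p\to\infty}\ P\big[\,|\hat U-U|>Kh\,\big]=0 .
\]
\end{condition}

The usual uniform generator is an exact draw in fixed point, apart from its endpoints. A library draw models an unknown routine, whose errors may be adversarial and may depend on the secret. This is the error model of \cite{GMP}, applied to each draw separately.

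\begin{definition}
Let $\hat Y_x$ be the computed output, with a special value if the run fails or diverges. The implementation is \emph{faithful} at $x$ if $\TV\big(\hat Y_x,r(Y_x)\big)\to0$.
\end{definition}

\subsection{Resonances}\label{sec:res}

\begin{definition}[resonance]
Fix a secret and a path $\pi$, and let $L$ be the set of library draws on $\pi$. A \emph{resonance} is a nonconstant analytic function $G$, on a connected open subset of $\R^m$, such that
\begin{equation}\label{eq:res}
G(F(u))=\sum_{j=1}^s k_jw_j(u)+\sum_{i\in L}\varphi_i(u_i)
\end{equation}
on a nonempty open subset of $O_\pi$, with rational numbers $k_j$ and analytic functions $\varphi_i$.
\end{definition}

The definition involves neither the precision nor the formats. The known attacks on noise generation use the following resonances.
\begin{itemize}
\item In the scaling attack of \cite{GMP}, $y=x+bX$ and the stored sample is $X=(y-x)/b$.
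\item In \cite{Mir}, the uniform draw is recovered from $y-x$ by inverting the sampler.
\item In the attack of \cite{Han} on additive mechanisms, the stored noise is $y-x$.
\item When both Box--Muller outputs are released \cite{HB,Jin}, $u_1=\exp(-\|y-x\|^2/2\sigma^2)$.
\end{itemize}

\begin{remark}
The combination $k\cdot w$ is locally a function of $F$ exactly when $d(k\cdot w)\wedge dF_1\wedge\dots\wedge dF_m=0$. This condition is linear in $k$. For a straight-line polynomial program with rational parameters and exact draws, the existence of a resonance is thus decided by linear algebra over $\mathbb Q$.
\end{remark}

\subsection{Programs without resonances}

\begin{theorem}\label{thm:main}
If a program has no resonance for the secret $x$, then each of its implementations is faithful at $x$. If the secret is a vector $x\in\R^m$ that enters only as an additive term of the output operations, then the convergence is uniform in $x$.
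\end{theorem}

The proof is in Appendix~\ref{app:main}. The rounding errors are not independent, but they are definable functions of the draws and of the fractional parts of $w_j/2h$. This lets us expand them in waves $\ee(k\cdot w/2h)$. The output distribution averages each wave, multiplied by the irregular densities of the library draws, along the fibers of $F$. We show that an oscillation at the scale $h$ can survive this averaging only if the local frequency of each library draw is an analytic function of that draw. Integrating these frequencies produces the identity~\eqref{eq:res}.

\begin{corollary}\label{cor:transfer}
Consider a program with finitely many secrets and no resonances. If it is $(\epsilon,\delta)$-private in the exact semantics, then each implementation is $(\epsilon,\delta+o(1))$-private. For every prior, the Shannon leakage, the min-entropy leakage and the posterior vulnerability for any bounded gain function \cite{Alv} converge to their exact values. In the additive case of Theorem~\ref{thm:main}, the privacy claim holds for any set of secrets.
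\end{corollary}

\begin{proof}
The variable $r(Y_x)$ is a post-processing of $Y_x$, and a change of $\tau$ in total variation adds at most $(1+e^\epsilon)\tau$ to $\delta$. Conversely, replace $r(Y_x)$ by a uniform point of its cell. This replaces the density of $Y_x$ by its cell averages, which converge to it in $L^1$. So each semantics simulates the other up to $o(1)$, by a map independent of the secret. The stated measures do not increase under post-processing, and for finitely many secrets they are uniformly continuous in total variation.
\end{proof}

\subsection{Programs with resonances}

Given functions $G_1,\dots,G_n$ and an integer $J$, the \emph{digest} of an output $c$ is blank if the run failed or if $\|c\|_\infty\ge J$. Otherwise it consists of
\begin{itemize}
\item the coarse position $\lfloor Jc\rfloor$ and the last bit of each coordinate of $c$;
\item the residue $\lfloor J\,2^pG_j(c)\rfloor \bmod J$, for each $j$ such that $G_j(c)$ is defined.
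\end{itemize}

\begin{theorem}\label{thm:digest}
Consider an implementation with exact draws only, a finite set of secrets, and $\gamma>0$. There are an integer $J$ and finitely many functions $G_j$, each a resonance for one of the secrets, with the following property. For every large $p$ there is a randomized map $\mathcal R_p$, independent of the secret, such that
\[
\TV\big(\mathcal R_p(\mathrm{digest}(\hat Y_x)),\ \hat Y_x\big)\le\gamma\qquad\text{for all secrets }x .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Composing any attack with $\mathcal R_p$ gives an attack that is as good up to $\gamma$. It evaluates a fixed list of analytic functions and consults a table whose size does not depend on $p$. The direct way to compute the likelihood of an output is to enumerate about $2^{p(q-m)}$ random inputs, and the defense of \cite{HB} rests on the cost of this enumeration. The theorem shows that, for a fixed program at high precision, the enumeration is unnecessary.

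\subsection{A dichotomy for additive noise}

A resonance need not be exploitable: dead code can create one. There is, however, an exact converse for noise that is computed from library draws without intermediate rounding.

\begin{mechanism}\label{mec:add}
Return $\hat Y_x=r\big(x+F(\hat U_1,\dots,\hat U_q)\big)$, where all draws are library draws and $F$ is analytic with values in $\R^m$.
\end{mechanism}

\begin{theorem}\label{thm:dichotomy}
Mechanism~\ref{mec:add} satisfies the following alternative.
\begin{enumerate}
\item[(a)] If there is no resonance $G(F(u))=\varphi_1(u_1)+\dots+\varphi_q(u_q)$, then every implementation is faithful, uniformly in $x$.
\item[(b)] If there is one, then some $\delta_0>0$ has the following property. For all $\epsilon,\Delta>0$ there are samplers, independent of the secret and with errors $O(h)$, for which the mechanism is not $(\epsilon,\delta_0)$-private at any large $p$.
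\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is a case of Theorem~\ref{thm:main}. For (b), choose a small compact box $B=\prod B_i$ near which the identity holds, $\nabla G(F(u))\ne0$, and each $\varphi_i$ is either constant or has nonvanishing derivative. Absorb the constant ones into $G$. Put $\delta_0=P[U\in B]/2$.

Fix $K$. If $U_i\in B_i$ and $\varphi_i$ is nonconstant, the sampler moves $U_i$ to the nearest point where $\varphi_i\in Kh\Z$, and then rounds. Otherwise it only rounds. Its error is $O(Kh)$ on bounded sets. The constants $C,C',C''$ below do not depend on $K$.

Let $S$ consist of the machine vectors $c$, in a fixed small neighborhood of $F(B)$, for which $G(c)$ is within $Ch$ of $Kh\Z$. For a suitable $C$ and large $p$, the event $U\in B$ implies $\hat Y_0\in S$. Hence $P[\hat Y_0\in S]\ge2\delta_0$.

Now let $X$ be uniform in the ball of radius $\Delta/2$. The event $\hat Y_{r(X)}\in S$ forces $X+F(\hat U)$ to lie within $O(h)$ of $S$. Since $\nabla G\neq0$, this neighborhood of $S$ has volume at most $C'/K$. The event therefore has probability at most $C''/K$. So some machine vector $x$ with $\|x\|\le\Delta$ satisfies $P[\hat Y_x\in S]\le C''/K$. Choose $K>e^\epsilon C''/\delta_0$.
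\end{proof}

Sums, products and quotients of any number of samples fall under (b), as does every mechanism with $q=m$. In particular, adding several draws, as considered in \cite{GMP}, does not protect against sampler errors of unknown shape. In contrast, $F(a,b,c)=ab+c$ falls under (a). Indeed, applying $\partial_a\partial_c$ to a resonance gives $bG''=0$, and applying $\partial_a\partial_b$ gives $G'+abG''=0$. Hence $G'=0$.

\section{Application to the noise in one dimension}\label{sec:one}

\paragraph{The standard implementation.}
Let $\rho(y)=\frac\epsilon2e^{-\epsilon|y|}$ be the Laplacian density for $\Delta=1$, and let $\Phi$ be its distribution function. We give the standard method a perfect generator and a single rounding.

\begin{theorem}\label{thm:standard}
Let $0<\epsilon<2$ with $e^\epsilon$ irrational. In fixed point, let $\hat Y_x=r\big(x+\Phi^{-1}(r(U))\big)$, with $U$ uniform on $(0,1)$ and $x\in\{0,1\}$. For every $\epsilon'\ge0$, the least $\delta$ for which this mechanism is $(\epsilon',\delta)$-private tends to
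\[
1-\tfrac14\,\epsilon(1+\epsilon)e^{-\epsilon}\;>\;\tfrac34 .
\]
\end{theorem}

\begin{proof}
Since $\rho<1$, distinct values of $r(U)$ in $(0,1)$ give distinct outputs. So every $c\in h\Z$ has probability $0$ or $h$. The least $\delta$ is therefore $1-hN+O(h)$, where $N$ counts the outputs that are possible under both secrets. The output $c$ is possible under $x$ when the distance from $\Phi(c-x)/h$ to $\Z$ is below a threshold $\rho(c-x)/2+O(h)$.

Let $(k,k')\in\Z^2\setminus\{0\}$ and $H(y)=k\Phi(y)+k'\Phi(y-1)$. Since $e^\epsilon$ is irrational, $H''$ has no zero outside $[0,1]$. It has at most one zero in $(0,1)$. On a compact interval $I$ avoiding this zero and the points $0,1$, van der Corput's second derivative test \cite[Theorem 2.2]{GK} gives
\[
h\sum_{c\in I\cap h\Z}\ee(H(c)/h)=O(h^{1/2}).
\]
By Weyl's criterion, the two phases $\Phi(c)/h$ and $\Phi(c-1)/h$ are jointly equidistributed modulo $1$ on every bounded interval. The tails contribute at most their probability. Hence
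\[
hN\longrightarrow\int\rho(y)\rho(y-1)\,dy=\tfrac14\,\epsilon(1+\epsilon)e^{-\epsilon}.\qedhere
\]
\end{proof}

The same limit is the probability that the output determines $x$. Thus a resonance can also cause a large average leakage.

\paragraph{The fused Box--Muller method.}
Consider the second version of Example~\ref{ex:bm}. Treat $R$ as a library draw and $u=u_2$ as an exact draw, and let $2\pi u$ and $c=\cos(2\pi u)$ be operations. A resonance has the form
\[
G(x+Rc)=\varphi(R)+\chi(c),\qquad \chi(\cos2\pi u)=ku+k'\cos2\pi u ,
\]
with real $k,k'$. Differentiation gives $R\varphi'(R)=Rc\,G'=c\chi'(c)$, so all three equal a constant $\kappa$. If $\kappa=0$, then $G$ is constant. Otherwise $\kappa\ln|\cos2\pi u|-ku-k'\cos2\pi u$ is constant on an interval. By analyticity it stays constant up to a zero of the cosine, where it is unbounded. So there is no resonance, and Theorem~\ref{thm:main} proves the claim of the example.

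\paragraph{An exponential rate.}
When the last instruction is a fused multiply-add of three independent operands, a direct argument gives a rate. It does not matter how the operands were computed.

\begin{theorem}\label{thm:fma}
There is an absolute constant $C$ with the following property. Let $\kappa\ge2$. Let $A_1,A_2,A_3$ be independent, with $|A_i|\le\kappa$ and densities at most $\kappa$. Let $\hat A_1,\hat A_2,\hat A_3$ be independent, with $W_\infty(\hat A_i,A_i)\le\kappa h$. Then, in either format,
\[
\TV\big(\fma(\hat A_1,\hat A_2,\hat A_3),\ r(A_1A_2+A_3)\big)\le\kappa^C\,p\,2^{-p/4}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:fma}. To apply it, let $N_1,\dots,N_4$ be independent centered Gaussians of variance $b=\Delta/\epsilon$. Then $N_1N_2+N_3N_4$ has characteristic function $(1+b^2t^2)^{-1}$, so it is Laplacian of scale $b$. This representation is used in \cite{HB}. We change only the way it is evaluated.

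\begin{mechanism}\label{mec:lap}
Return $\fma\big(\hat N_1,\hat N_2,\fma(\hat N_3,\hat N_4,x)\big)$.
\end{mechanism}

\begin{corollary}
Fix $\epsilon$ and $\Delta$. Suppose that $|x|\le p^{O(1)}$, and that each sampler has error at most $p^{O(1)}h$ outside an event of probability $h^{1/4}$. Then Mechanism~\ref{mec:lap} is $(\epsilon,\,p^{O(1)}2^{-p/4})$-differentially private.
\end{corollary}

\begin{proof}
Take $A_1=N_1$, $A_2=N_2$ and $A_3=x+N_3N_4$. Condition on the error bounds, on $|N_i|\le p$, and on $|N_3N_4|\ge h$. This discards probability $O(h^{1/4})$ and keeps the three operands independent. The density of $N_3N_4$ has only a logarithmic singularity, at $0$, so the conditional density of $A_3$ is $O(p)$. Apply Theorem~\ref{thm:fma} with $\kappa=p^{O(1)}$, and conclude as in Corollary~\ref{cor:transfer}.
\end{proof}

\section{Application to the Laplacian noise in $\R^2$}\label{sec:two}

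Location privacy uses the noise of density $\frac{\epsilon^2}{2\pi}e^{-\epsilon\|y\|}$ \cite{ABCP}.

\paragraph{The polar method.}
The implementation studied in \cite{GMP} draws a radius and an angle. The radius is a function of the output. By Theorem~\ref{thm:dichotomy}, error bounds on the two samplers cannot make the full-precision output private, even if the conversion to Cartesian coordinates is exact.

\paragraph{A method without resonances.}
We use instead the representation of Hardt and Talwar \cite{HT}.

\begin{mechanism}\label{mec:plane}
Make exact uniform draws $z_1,z_2$ in $(-1,1)$ until the computed value of $z_1^2+z_2^2$ is below $1$. Make a library draw $R$ with density $\frac12\epsilon^3R^2e^{-\epsilon R}$ on $(0,\infty)$. Return $\fma(\hat R,\hat z_i,x_i)$ for $i=1,2$.
\end{mechanism}

\begin{corollary}
Every implementation of Mechanism~\ref{mec:plane} satisfies
\[
P[\hat Y_x\in S]\le e^{\epsilon\|x-x'\|}P[\hat Y_{x'}\in S]+o(1),
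\]
uniformly in $S$ and in pairs $x,x'$ at bounded distance.
\end{corollary}

\begin{proof}
The exact noise $Rz$ has density
\[
\int_{\|y\|}^\infty\frac{\epsilon^3R^2e^{-\epsilon R}}{2\pi R^2}\,dR=\frac{\epsilon^2}{2\pi}e^{-\epsilon\|y\|}.
\]
By Theorem~\ref{thm:main}, it remains to exclude resonances. Once the rejected draws are fixed, a resonance reads $G(x+Rz)=\varphi(R)+\chi(z)$ with $\chi$ a polynomial. The operators $R\partial_R$ and $z\cdot\nabla_z$ agree on the left side. Hence $R\varphi'(R)=z\cdot\nabla\chi(z)$, and both sides equal a constant. This polynomial identity extends to $z=0$, so the constant is zero. Then $\varphi$ and $\chi$ are constant, and so is $G$.
\end{proof}

The same proof works in $\R^m$ when $R$ has the Gamma distribution of shape $m+1$. For $m=1$ it gives a faithful Laplacian mechanism with a single fused multiply-add.

\section{Conclusion and future work}\label{sec:concl}

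For a nondegenerate numerical program, any leak that rounding creates and that persists at high precision comes from an identity in the exact semantics. Removing these identities restores the guarantees proved over the reals, up to a vanishing error. For the standard noise distributions, fused multiply-add is enough to remove them.

Several questions remain.
\begin{itemize}
\item Does Theorem~\ref{thm:main} hold with an exponential rate for all polynomial programs with rational parameters? Explicit constants would also be needed to certify a given word length.
\item Which resonances can be exploited in a program with intermediate roundings? Theorem~\ref{thm:digest} reduces the question to the distribution of the digest, but does not decide it.
\item What happens without Condition~\ref{cond:reg}? Tests that are exact ties, and outputs confined to a surface, can expose rounding errors directly.
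\end{itemize}

\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:digest}}\label{app:main}

\subsection{Localization}

A \emph{box} is a product $B=\prod B_i$ of compact intervals that lies in an open subset of some $O_\pi$ with analytic coordinates $\zeta=(y,t)$. Here $y=F(u)$, and $\zeta$ ranges over a product of open cubes in $\R^m\times\R^{q-m}$. By the inverse function theorem, each $O_\pi$ is a countable union of boxes with disjoint interiors. So finitely many almost disjoint events $U\in B$ carry all but an arbitrarily small probability. It suffices to study the output on each of them. Constants may depend on the box.

For $f\in L^1(B)$, let $F_*f$ be the density of the image of $f\,du$ under $F$. With $M=\partial u/\partial\zeta$,
\[
F_*f(y)=\int f(u(y,t))\,|\det M|\,dt,\qquad \|F_*f\|_1\le\|f\|_1 .
\]

Replace every library value whose error exceeds $Kh$ by $r(U)$. By Condition~\ref{cond:draw}, for large $K$ this affects the finitely many paths under study with arbitrarily small probability. We may thus assume that the draws have errors $O(h)$ when $U\in B$. For large $p$ the implementation then follows the same path as the exact run, and all its errors are $O(h)$.

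No value meets a breakpoint on $B$. After multiplying each internal value by a fixed power of two, we may assume that all of them are rounded to $h\Z$. This does not change the resonances.

\subsection{The rounding errors}

For $u\in B$, consider the run whose draws are $r(u_i)$. Let $w_j+hd_j$ be its internal values, and put $\beta=(\hat\alpha-\alpha)/h$. Before rounding, the result of the $j$-th operation is $w_j+hz_j$, where
\begin{equation}\label{eq:z}
z_j=\frac{g_j(w+hd;\alpha+h\beta)-g_j(w;\alpha)}{h}.
\end{equation}
This involves only $d_1,\dots,d_{j-1}$. For a draw, put $z_j=0$. Let $\theta_j$ be the fractional part of $w_j(u)/2h$, and let $[\cdot]$ be the nearest integer with ties to even. Since $[a+2]=[a]+2$, we have the exact identity
\begin{equation}\label{eq:d}
d_j=[2\theta_j+z_j]-2\theta_j .
\end{equation}

The recursion \eqref{eq:z}--\eqref{eq:d} makes sense for arbitrary $\theta\in[0,1)^s$. By induction, its terms are bounded for bounded $\beta$ and small $h$. The right side of \eqref{eq:z} is analytic in $(u,d,\beta,h)$, including at $h=0$, and $[\cdot]$ is semialgebraic on bounded intervals. Applying \eqref{eq:z} to the output operations, we obtain a bounded definable function $Z(u,\theta,\beta,h)$ such that the computed output is
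\begin{equation}\label{eq:out}
r\big(F(u)+hZ(u,\theta^p(u),\beta,h)\big),\qquad \theta^p(u)=w(u)/2h \bmod 1 .
\end{equation}

\begin{lemma}[expansion in waves]\label{lem:waves}
Let $\psi$ be an analytic map from a neighborhood of $B$ to $\R^n$, and let $\theta^p=\psi/2h\bmod1$. Let the sets $S_p\subseteq B\times[0,1)^n$ belong to one definable family. For every $\gamma>0$ there is a finite collection of finite sums
\[
Q(u,\theta)=\sum_{k\in\Z^n}a_k(u)\,\ee(k\cdot\theta),\qquad a_k\text{ smooth},
\]
such that, for each large $p$, one of them satisfies
\[
\int_B\big|1_{S_p}(u,\theta^p(u))-Q(u,\theta^p(u))\big|\,du\le\gamma .
\]
\end{lemma}

\begin{proof}
We may take $B=[0,1]^q$. The vectors $k\in\Z^n$ for which $k\cdot\psi$ is constant on $B$ are the integer points of a linear subspace. A basis of this lattice therefore extends to a basis of $\Z^n$. The corresponding automorphism of the torus is piecewise affine on $[0,1)^n$, so it preserves definability. After applying it, some coordinates of $\theta^p$ do not depend on $u$. We regard these as further parameters of the family and delete them.

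Now $k\cdot\psi$ is nonconstant for every $k\ne0$. By \eqref{eq:RL} and Weyl's criterion, the law $m_p$ of $(u,\theta^p(u))$, for $u$ uniform in $B$, converges weakly to the uniform measure on the torus of dimension $D=q+n$.

Divide $[0,1]^D$ into closed cubes of side $1/J$. Call a cube \emph{mixed} if it meets both $S$ and its complement. We claim that there are $O(J^{D-1})$ mixed cubes, uniformly for $S$ in a definable family. For $D=1$ this holds because $S$ is a union of boundedly many intervals. Let $D\ge2$. By induction, applied to the sections by the $O(J)$ hyperplanes of the grid, only $O(J^{D-1})$ cubes have a mixed facet. If a mixed cube has no mixed facet, then its whole boundary lies in $S$ or in the complement. Its interior then contains a whole connected component of the other set. The number of such components is bounded, and the claim follows.

Thus $S_p$ agrees with a union $E$ of cubes, outside a union of cubes of volume $O(1/J)$. Fix $J$ large. For each of the finitely many possible $E$, choose a trigonometric polynomial $Q_E$ with $\|1_E-Q_E\|_1\le\gamma/3$. The indicators of the cubes and the functions $|1_E-Q_E|$ are Riemann integrable and finite in number. So their integrals under $m_p$ converge to their Lebesgue integrals, which proves the lemma.
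\end{proof}

\subsection{Averaging along the fibers}

Call a sequence $\mu_p\in L^1(\R^m)$ \emph{flat} if $\|\mu_p(\cdot+hv)-\mu_p\|_1\to0$ for every $v\in\R^m$.

\begin{lemma}[averaging]\label{lem:flat}
Let $B$ be a box of a program without resonances. Let $\psi$ be a rational combination of the internal values, and let $a$ be smooth. Let $f^p(u)=\prod_if_i^p(u_i)$, where the real functions $f_i^p$ are uniformly bounded, constant on the cells of $h\Z$, and supported in a fixed compact subset of the interior of $B_i$. Assume that $f_i^p$ converges in $L^2$ for each $i\notin L$. Then $\mu_p=F_*\big(a\,\ee(\psi/h)f^p\big)$ is flat.
\end{lemma}

\begin{proof}
It suffices to show that every subsequence has a flat subsequence.

\emph{Step 1: the frequencies of the draws.}
The functions $f_i^p$ are bounded in $L^2$ and have a common compact support. They satisfy $\|f_i^p(\cdot+hz)-f_i^p\|_2^2=O(|z|)$ uniformly in $p$. Along a subsequence, such a sequence has a Wigner measure \cite{LP}. This is a finite positive measure $\sigma_i$ on $\R^2$ such that
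\[
\int\chi(u)f_i^p(u+hz)f_i^p(u)\,du\longrightarrow\int\chi(u)\,\ee(z\eta)\,d\sigma_i(u,\eta)
\]
for all continuous $\chi$ and all real $z$. (For $\chi\ge0$ the limit is continuous and positive definite in $z$, and Bochner's theorem applies.) Taking $z=0$ shows that the $u$-marginal of $\sigma_i$ has a bounded density. For $i\notin L$ the limit does not depend on $z$, so $\sigma_i$ is carried by $\{\eta=0\}$.

Put $\sigma=\bigotimes_i\sigma_i$. If vector fields $z_p(u)$ converge uniformly to a continuous field $z(u)$, then for continuous $\chi$ on $B$,
\begin{equation}\label{eq:wigner}
\int\chi(u)f^p(u+hz_p(u))f^p(u)\,du\longrightarrow\int\chi(u)\,\ee(z(u)\cdot\eta)\,d\sigma(u,\eta).
\end{equation}
For a constant field, this follows by approximating $\chi$ with sums of products. It then also holds on each sub-box, because the $u$-marginal has a bounded density. In general, divide $B$ into sub-boxes on which $z_p$ is within $\kappa$ of a constant $z_0$. The values $f^p(u+hz_p(u))$ and $f^p(u+hz_0)$ differ only if $u+hz_0$ is within $\kappa h$ of the boundary of a cell. These $u$ have total measure $O(\kappa)+o(1)$. Letting $\kappa\to0$ proves \eqref{eq:wigner}.

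\emph{Step 2: only frequencies normal to the fibers survive.}
Let $A_p(\zeta)$ be the function $|\det M|\,a\,\ee(\psi/h)f^p$ in the coordinates $\zeta=(y,t)$, extended by zero. Then $\mu_p(y)=\int A_p(y,t)\,dt$. We have $u(\zeta+hz)=u(\zeta)+hMz+O(h^2)$. So Taylor's formula for $\psi$ and \eqref{eq:wigner} give, for each $z\in\R^q$,
\[
\int A_p(\zeta+hz)\overline{A_p(\zeta)}\,d\zeta\longrightarrow
\int|\det M|\,|a|^2\,\ee\big(z\cdot M^{\mathsf T}(\eta+\nabla\psi)\big)\,d\sigma .
\]
Write $M^{\mathsf T}(\eta+\nabla\psi)=(\xi,\tau)\in\R^m\times\R^{q-m}$. Fix $v\in\R^m$ and $n>0$, and define
\[
D_p(y,t)=\int_{[0,1]^{q-m}}\big(A_p(y+hv,t+hnt')-A_p(y,t+hnt')\big)\,dt' .
\]
The integral of $D_p$ over $t$ is $\mu_p(y+hv)-\mu_p(y)$. For large $p$, its support lies in a bounded set independent of $n$. Hence $\|\mu_p(\cdot+hv)-\mu_p\|_1\le C\|D_p\|_2$. Expanding the square and using dominated convergence, we get
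\[
\|D_p\|_2^2\longrightarrow\int|\det M|\,|a|^2\,|\ee(v\cdot\xi)-1|^2\prod_{j=1}^{q-m}\Big(\frac{\sin\pi n\tau_j}{\pi n\tau_j}\Big)^2d\sigma .
\]
As $n\to\infty$, the integrand tends to zero unless $\tau=0$ and $\xi\ne0$. The vectors $\partial u/\partial t_j$ span $\ker DF$. So it remains to prove that $\sigma(\mathcal N)=0$, where
\[
\mathcal N=\big\{(u,\eta):\ \eta+\nabla\psi(u)\ne0,\ \ \eta+\nabla\psi(u)\perp\ker DF(u)\big\}.
\]

\emph{Step 3: surviving frequencies lie on analytic graphs.}
By a \emph{graph} we mean a set $\{(u_i,\varphi'(u_i)):u_i\in I\}$, where $I\subseteq B_i$ is an open interval and $\varphi$ is analytic on $I$. For $i\in L$, choose a countable union $\Gamma_i$ of graphs whose $\sigma_i$-measure is maximal. Then $\sigma_i(\Gamma\setminus\Gamma_i)=0$ for every graph $\Gamma$. For $i\notin L$, let $\Gamma_i$ be the graph of zero, which carries $\sigma_i$.

Let $i\in L$. If $u_i$ did not depend on $t$, it would be a nonconstant function of $y$, hence a resonance. So one of the fields $b=\partial u/\partial t_j$ has a component $b_i$ that is not identically zero. The set $\{b_i(u)=0\}$ is Lebesgue null, and therefore $\sigma$-null. On the rest of $\mathcal N$,
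\[
\eta_i=-\partial_i\psi(u)-\sum_{l\ne i}\frac{b_l(u)}{b_i(u)}\big(\eta_l+\partial_l\psi(u)\big).
\]
When all pairs $(u_l,\eta_l)$ with $l\ne i$ are fixed, this equation confines $(u_i,\eta_i)$ to countably many graphs. By Fubini's theorem, $\sigma$-almost every point of $\mathcal N$ has $(u_i,\eta_i)\in\Gamma_i$. This holds for every $i$.

\emph{Step 4: graphs give a resonance.}
Suppose that $\sigma(\mathcal N)>0$. By Step 3, $\mathcal N$ has positive measure within a single product of graphs $\eta_i=\varphi_i'(u_i)$, $u_i\in I_i$, where $\varphi_i=0$ for $i\notin L$. On the connected open set $\prod I_i$, put
\[
H(u)=\psi(u)+\sum_{i\in L}\varphi_i(u_i).
\]
The $u$-marginal of $\sigma$ is absolutely continuous. So on a set of positive Lebesgue measure we have $\nabla H\ne0$ and $\partial H/\partial t_j=0$ for all $j$. By analyticity, the derivatives $\partial H/\partial t_j$ vanish identically. Near a point where $\nabla H\neq0$, it follows that $H=G\circ F$ with $G$ analytic and nonconstant. This is a resonance, a contradiction.
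\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix a box $B$, and a box $B'$ containing $B$ in its interior. All densities below are restricted to the event $U\in B$, so their total mass is $P[U\in B]$.

Let $V_i$ be a uniform point of the cell of $\hat U_i$, chosen independently for each $i$. Then $r(V_i)=\hat U_i$, so the computed output is \eqref{eq:out} at $u=V$. The density of $V$ is a product $f^p=\prod f_i^p$ that satisfies the hypotheses of Lemma~\ref{lem:flat} on $B'$. Indeed, $U_i$ has bounded density on $B_i$ and $\hat U_i-U_i=O(h)$, so each cell has mass $O(h)$. For an exact draw, $f_i^p$ consists of the cell averages of a fixed bounded function, and these converge in $L^2$.

Fix $\gamma\in(0,1)$. Partition a cube containing the range of $Z$ into finitely many cubes of side $\gamma$. Let $\nu(u)$ be the center of the one that contains $Z(u,\theta^p(u),\beta,h)$. Put
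\[
\tilde Y=F(V)+h\,\nu(V).
\]
Its density is
\[
\mu_p=\sum_\nu F_*\big(f^p\,1_{\{\nu(u)=\nu\}}\big)(\,\cdot-h\nu).
\]
By Lemma~\ref{lem:waves}, each indicator is approximated in $L^1(B')$, to any given accuracy, by a member of a finite collection of sums of waves $a_k\,\ee(k\cdot w/2h)$. By Lemma~\ref{lem:flat}, each wave contributes a flat sequence. Since $f^p$ is bounded and $F_*$ is an $L^1$ contraction, $\mu_p$ is flat.

Let $\mu$ be the density of $F(U)$. It is bounded and has compact support. Let $K_n$ be a fixed smooth, compactly supported probability density, rescaled to width $nh$. For fixed $n$, flatness and dominated convergence give $\|\mu_p-\mu_p*K_n\|_1\to0$. Also $\|\mu-\mu*K_n\|_1\to0$. Since $\tilde Y-F(U)=O(h)$, we have $\|(\mu_p-\mu)*K_n\|_1=O(1/n)$. Letting $n\to\infty$, we conclude that
\begin{equation}\label{eq:conv}
\|\mu_p-\mu\|_1\longrightarrow0 .
\end{equation}

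It remains to round. Let $E$ be the set of points having a coordinate within $\gamma h$ of the boundary of a cell. The computed output equals $r(\tilde Y)$ unless $\tilde Y\in E$. In either format, the one-dimensional cells outside $[-\sqrt\gamma,\sqrt\gamma]$ have length at least $\sqrt\gamma\,h/2$. So $E$ has measure $O(\sqrt\gamma)$ in every unit cube. By \eqref{eq:conv}, on the event $U\in B$ the laws of the computed output and of $r(F(U))$ are within $O(\sqrt\gamma)+o(1)$ in total variation. Let $\gamma\to0$ and sum over the boxes. This proves faithfulness.

In the additive case, construct $\tilde Y$ for $x=0$. For any $x$, the output equals $r(x+\tilde Y)$ unless $\tilde Y\in E-x$. The bound on $E$ holds in every unit cube, so the estimate is uniform in $x$. \qed

\subsection{Proof of Theorem \ref{thm:digest}}

Fix a secret and a box $B$, and let $f$ be the density of $U$ restricted to $B$. This time rescale the outputs as well, so that they are rounded to $h\Z^m$ near $F(B)$. Let $\theta'$ be the fractional part of $F(u)/2h$. By \eqref{eq:out}, the computed output is $r(F(U))+h\nu(U)$, where
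\[
\nu=[2\theta'+Z]-[2\theta']\in\Z^m
\]
is a bounded definable function of $(u,\theta,\theta',\beta,h)$. Therefore
\begin{equation}\label{eq:pmf}
P[U\in B,\ \hat Y_x=c]=\sum_\nu\int_{r^{-1}(c-h\nu)}F_*\big(f\,1_{\{\nu(u)=\nu\}}\big)(y)\,dy .
\end{equation}
An $L^1$ error in an integrand causes at most the same error in $\ell^1$, summed over $c$.

Apply Lemma~\ref{lem:waves} with $\psi=(w,F)$. Up to an arbitrarily small error, each integrand becomes a sum of terms
\[
\ee(k'\cdot y/2h)\ F_*\big(fa\,\ee(k\cdot w/2h)\big)(y),
\]
where $(k,k',a)$ ranges over a finite set independent of $p$. There are two cases.

If $k\cdot w$ depends on $t$, then for almost every $y$ it is a nonconstant analytic function of $t$. By \eqref{eq:RL} and dominated convergence, the term tends to zero in $L^1$.

Otherwise $k\cdot w/2=G\circ F$, where $G$ is a constant or a resonance. The term then equals
\[
b(y)\,\ee(k'\cdot y/2h)\,\ee(G(y)/h),\qquad b=F_*(fa).
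\]
Approximate $b$ in $L^1$ by a continuous function supported close to $F(B)$, which we still call $b$. Substitute $y=c+h(v-\nu)$ with $v\in[-\frac12,\frac12]^m$. By Taylor's formula, the contribution of the term to \eqref{eq:pmf} is
\[
h^m\,\tilde b(c)\,\ee(k'\cdot c/2h)\,\ee(G(c)/h)+o(h^m),
\]
uniformly in $c$, and it vanishes outside a fixed bounded set. Here
\[
\tilde b(c)=b(c)\int\ee\big((\nabla G(c)+k'/2)\cdot(v-\nu)\big)\,dv
\]
is continuous and independent of $p$. The factor $\ee(k'\cdot c/2h)$ is a sign determined by the last bits of the coordinates of $c$.

Undo the rescaling and sum over finitely many boxes. Write $\lambda_c=\lambda(r^{-1}(c))$. For every secret and every large $p$, the law of $\hat Y_x$ is then within $\gamma/2$ in $\ell^1$ of a function
\[
c\longmapsto\lambda_c\sum_j\tilde b_j(c)\,s_j(c)\,\ee(G_j(c)/h).
\]
The signs $s_j$ depend only on the last bits. The list of pairs $(\tilde b_j,G_j)$ comes from a finite collection independent of $p$. Each $\tilde b_j$ is continuous, with compact support inside the domain of $G_j$.

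Form the digest from all the nonconstant $G_j$ that occur. By uniform continuity, for $J$ large the law of $\hat Y_x$ is within $\gamma$ in $\ell^1$ of a function
\[
\mu_x(c)=\lambda_c\,H_{x,p}(\mathrm{digest}(c)),
\]
where $H_{x,p}$ vanishes on the blank digest.

Given a nonblank digest, let $\mathcal R_p$ choose a machine vector with that digest, with probability proportional to $\lambda_c$. Its choice is arbitrary for the blank digest and for classes of volume zero. The Markov operator $\mathcal R_p\circ\mathrm{digest}$ fixes every $\mu_x$ and is an $\ell^1$ contraction. It therefore moves the law of $\hat Y_x$ by at most $2\gamma$ in $\ell^1$, that is, by at most $\gamma$ in total variation. \qed

\section{Proof of Theorem \ref{thm:fma}}\label{app:fma}

The symbol $\lesssim$ hides factors $\kappa^{O(1)}$. Put $W=A_1A_2+A_3$ and $\hat W=\hat A_1\hat A_2+\hat A_3$, coupled so that $|\hat W-W|\lesssim h$. For a random variable $X$, write $\phi_X(\xi)=E\,\ee(\xi X)$.

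\paragraph{Fourier estimates.}
Each $\hat A_i$ falls in an interval $I$ with probability $\lesssim|I|+h$. Let $\nu$ be a complex measure with $|\nu|\lesssim\mathrm{law}(\hat A_i)$. Majorizing the indicator of $[-T,T]$ by a Fej\'er kernel gives, for $T\ge1$,
\begin{equation}\label{eq:fejer}
\int_{-T}^T\Big|\int\ee(\xi a)\,d\nu(a)\Big|^2d\xi\ \lesssim\ T\,(|\nu|\otimes|\nu|)\{|a-a'|\le1/T\}\ \lesssim\ 1+Th .
\end{equation}
This applies both to $\phi=\phi_{\hat A_2}$ and to its derivative.

We now use the classical large sieve argument. On a unit interval $I$ we have $\sup_I|\phi|^2\le\int_I(2|\phi|^2+|\phi'|^2)$. For $|\xi|\ge1$, the variable $\xi\hat A_1$ has size $\lesssim|\xi|$, and it falls in each unit interval with probability $\lesssim1/|\xi|+h$. Summing over unit intervals,
\[
|\phi_{\hat A_1\hat A_2}(\xi)|^2\le E\,|\phi(\xi\hat A_1)|^2\lesssim\frac{(1+|\xi|h)^2}{|\xi|}.
\]
By independence and \eqref{eq:fejer} for $\hat A_3$, we obtain for $T\ge1$
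\begin{equation}\label{eq:dyadic}
\int_{T\le|\xi|\le2T}|\phi_{\hat W}|^2\,d\xi\ \lesssim\ \frac{(1+Th)^3}{T}\ \lesssim\ \frac1T+T^2h^3 .
\end{equation}
The same argument with $h=0$ bounds the corresponding integral for $W$ by $1/T$.

\paragraph{Smoothing.}
Let $N$ be independent of everything else, with the triangular density on $[-1,1]$. Then $|1-\phi_N(\xi)|\lesssim\xi^2$ and $|\phi_N(\xi)|\lesssim\min(1,\xi^{-2})$. Put $\ell=h^{5/4}$ and $\ell'=h^{2/3}$.

Apply Plancherel's theorem and sum \eqref{eq:dyadic} over dyadic $T$. The squared $L^2$ distance between the densities of $\hat W+\ell N$ and $\hat W+\ell'N$ is $\lesssim\ell'+h^3/\ell^2$. Likewise, the squared $L^2$ distance between the densities of $W$ and $W+\ell'N$ is $\lesssim\ell'$. All these variables have size $\lesssim1$, so the $L^2$ distances control total variation. The coupling gives $\TV(\hat W+\ell'N,W+\ell'N)\lesssim h/\ell'$. Altogether,
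\begin{equation}\label{eq:smooth}
\TV(\hat W+\ell N,W)\ \lesssim\ \sqrt{\ell'}+\frac{h^{3/2}}{\ell}+\frac h{\ell'}\ \lesssim\ h^{1/4}.
\end{equation}

\paragraph{Rounding.}
Let $E$ be the set of points within $\ell$ of the boundary of a cell. Then $r(\hat W)=r(\hat W+\ell N)$ unless $\hat W+\ell N\in E$. In either format there are $\lesssim p/h$ boundaries $y$ with $h\le|y|\lesssim1$. The density of $W$ is at most $\kappa$, so
\[
P[W\in E]\lesssim h+p\ell/h\lesssim p\,h^{1/4}.
\]
With \eqref{eq:smooth}, this gives
\[
\TV\big(r(\hat W),r(W)\big)\le P[W\in E]+2\,\TV(\hat W+\ell N,W)\lesssim p\,h^{1/4},
\]
as claimed. \qed

\end{document}
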